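# Approximation Algorithms for Minimum-Volume Design under Every Symmetric Error Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** $D$-optimal design selects $k$ of $n$ linear experiments on an $m$-dimensional parameter so that the confidence ellipsoid has least volume. The ellipsoid, and with it the determinant, arises because errors are measured in the Euclidean norm. We study the same problem for an arbitrary symmetric norm, which covers bounded errors and all $\ell_p$, Orlicz and top-$j$ error models. We first give a constant-factor approximation whose constant is independent of $m$, $k$, $n$ and the norm. We then give a $(1-\epsilon)$-approximation for every symmetric norm whenever $k\ge(2/\epsilon)^{C/\epsilon}m$. Finally, we show that a budget exponential in a power of $1/\epsilon$ is necessary. For bounded errors, $(1-\epsilon)$-approximation is NP-hard even when $k\ge\exp(\epsilon^{-c})\,m$, whereas $O(m/\epsilon)$ experiments suffice in the Euclidean case.

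## 1. Introduction

In experimental design, an unknown vector $\beta\in\mathbb R^m$ is observed through measurements $y_i=a_i^\top\beta+\tilde\epsilon_i$, $i\in[n]$. The budget allows only a set $S$ of $k\in[m,n]$ of them.

Suppose the error vector has norm at most $r$, either surely or with a prescribed probability. We assume only that the norm is *symmetric*, meaning invariant under permutations and sign changes of the coordinates. The parameters consistent with the data then form the confidence region $\{\beta':\|(y_i-a_i^\top\beta')_{i\in S}\|\le r\}$. By the Brunn–Minkowski inequality, its largest possible volume is $r^m\operatorname{vol}K(S)$, where
$$K(S)=\{\beta:\|z_S(\beta)\|\le1\},\qquad z_S(\beta)=(a_i^\top\beta)_{i\in S}.$$
The *minimum-volume design problem* is therefore
$$w^*=\max\left\{f(S):=\big(\operatorname{vol}K(S)\big)^{-1/m}\ :\ S\subseteq[n],\ |S|=k\right\}.\tag{1}$$
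Repetitions of experiments can be modeled by making $k$ copies of each vector.

For the Euclidean norm, $f(S)$ is proportional to $\det(\sum_{i\in S}a_ia_i^\top)^{1/(2m)}$, so (1) is $D$-optimal design. Singh and Xie [1] proved that this case has a constant-factor approximation for every budget, and that ratios close to one are attainable for large budgets.

For other norms, $f(S)$ is not a function of the information matrix. With bounded errors, for instance, $K(S)$ is an intersection of $k$ slabs, and repeating an experiment is worthless. We show that both conclusions of [1] nevertheless hold for every symmetric norm.

Section 2 states the model and the results. Section 3 gives the constant-factor algorithm, Section 4 the asymptotically optimal one, and Section 5 the hardness result. Section 6 concludes.

*Notation.* We write $z^\downarrow_j$ for the $j$th largest absolute entry of $z$, taken to be zero beyond the length of $z$, and $\operatorname{top}_j(z)=z_1^\downarrow+\dots+z_j^\downarrow$. The vector $\mathbf 1_j$ consists of $j$ ones, $e_j$ is a coordinate vector, $(z,y)$ is a concatenation, and $|z|_p$ is the $\ell_p$ norm. For a seminorm $G$ on $\mathbb R^m$, let $V(G)=\operatorname{vol}\{G\le1\}$, so that $\int e^{-G}=m!\,V(G)$. Shannon entropy in nats is denoted by $H$. The letters $C,c$ denote positive absolute constants that may change from line to line. Throughout, $S^*$ is an optimal design.

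## 2. Model Formulation, Related Literature and Contributions

### 2.1. Model Formulation

The input consists of rational vectors $a_1,\dots,a_n$ spanning $\mathbb R^m$, the budget $k$, and an evaluation oracle for a symmetric norm on $\mathbb R^k$. We normalize $\|e_1\|=1$, so that $|z|_\infty\le\|z\|\le|z|_1$. Shorter vectors are padded with zeros, and longer vectors are evaluated on their $k$ largest absolute entries.

By duality and rearrangement, $\|z\|$ is the maximum of $\sum_iw_iz_i^\downarrow$ over nonnegative nonincreasing vectors $w$ in the dual ball. Putting $\alpha_j=w_j-w_{j+1}$ gives
$$\|z\|=\max_{\alpha\in\mathcal A}\sum_{j=1}^k\alpha_j\operatorname{top}_j(z),\qquad \mathcal A=\Big\{\alpha\in\mathbb R_+^k:\sum_j\alpha_j\operatorname{top}_j\le\|\cdot\|\Big\}.\tag{2}$$
The set $\mathcal A$ is compact, convex and down-closed. Put $b_j=\|\mathbf 1_j\|/j$ and $b=b_k$. Each top sum of $(\operatorname{top}_j(z)/j)\mathbf 1_j$ is at most the corresponding top sum of $z$. Hence
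$$b_j\operatorname{top}_j(z)\le\|z\|.\tag{3}$$

Our algorithms are randomized and succeed with high probability. They estimate volumes of convex bodies to relative error $1/\mathrm{poly}$ by [2]. They solve convex programs over $\mathcal A$ by the ellipsoid method [3], whose exponentially small errors we suppress.

### 2.2. Related Literature

For $k=m$, problem (1) is determinant maximization, whatever the norm. Nikolov [4] finds $m$ vectors whose absolute determinant is at least $e^{-m/2}$ times the maximum. Some exponential loss is unavoidable unless $\mathrm P=\mathrm{NP}$ [5], so (1) has no approximation scheme for unrestricted budgets.

Singh and Xie [1] obtained the ratio $1/e$ for $\det^{1/m}$ for all $k$, and conjectured that the ratio $1-\epsilon$ requires $k=\Omega(m/\epsilon)$. Madan, Singh, Tantipongpipat and Xie [6] showed that Fedorov's exchange method reaches $1-\epsilon$ with $k=O(m/\epsilon)$. Other work treats further criteria [7, 8, 9] and partition constraints [10, 11]. All these objectives are functions of the information matrix.

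Volume criteria for bounded errors go back at least to Pronzato and Walter [12]. For this model, combining [4] with the volume estimates of Carl and Pajor [13] and Gluskin [14] gives a ratio of order $1/\sqrt{\log(1+k/m)}$. We know of no published constant-factor guarantee for bounded errors or for general symmetric norms.

Several of our tools come from elsewhere. Chakrabarty and Swamy [15] used (2) to optimize arbitrary symmetric norms in load balancing and clustering. Adding an experiment and then deleting the least useful one is the scheme of [6]. Convexity of reciprocal volumes comes from Busemann [16]; see also [17]. Lemma 3 adapts the entropy method of discrepancy theory [18].

### 2.3. Contributions

A $\gamma$-approximation returns a design $S$ with $f(S)\ge\gamma w^*$.

1. We give a polynomial-time $c$-approximation for every symmetric norm and all $m\le k\le n$ (Theorem 1).
2. For each fixed $\epsilon$, we give a polynomial-time $(1-\epsilon)$-approximation for every symmetric norm when $k\ge(2/\epsilon)^{C/\epsilon}m$ (Theorem 2). The required budget is linear in $m$ and does not depend on the norm.
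3. For the $\ell_\infty$ norm, we prove that $(1-\epsilon)$-approximation remains NP-hard when $k\ge\exp(\epsilon^{-c})\,m$ (Theorem 3).

Thus the budget question of [1], asked for all symmetric norms at once, has the answer $m\exp(\epsilon^{-\Theta(1)})$ unless $\mathrm{NP}=\mathrm{RP}$.

## 3. Approximation Algorithm for the Minimum-Volume Design Problem

This section applies the exchange method to a regularized norm. At a local optimum, no unused experiment removes much volume. The regularization turns this into tail bounds for the unused experiments at every scale. Log-concavity then strengthens these bounds enough to control any $k$ unused experiments together.

### 3.1. Exchange Algorithm and Its Efficient Implementation

Let $\epsilon\le1/2$ be the reciprocal of an integer. Put $T=(2/\epsilon)^{C_0/\epsilon}$, where $C_0$ is a sufficiently large absolute constant. In particular,
$$t^\epsilon\ge\big(\epsilon^{-1}\log_2^2t\big)^{16}\qquad\text{for all }t\ge T/2.\tag{4}$$
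Assume for now that $k\ge Tm$.

**Definition 1.** A *head norm* is a nonzero function $P(z)=\max_{\alpha}\sum_{j\le k/T}\alpha_j\operatorname{top}_j(z)$, where $\alpha$ ranges over a compact set of nonnegative vectors.

The *levels* are the numbers $\ell\in\{m,2m,4m,\dots\}$ with $\ell\le2k/T$. Define
$$\eta_\ell=\frac{\epsilon}{\log_2^2(k/\ell)},\qquad h_\ell(z)=\frac{\operatorname{top}_{\ell/\epsilon}(z)}{\ell/\epsilon},\qquad \tilde P(z)=P(z)+\sum_\ell\eta_\ell P(\mathbf 1_\ell)h_\ell(z).$$
We have $\eta_\ell\le\epsilon/4$ and $\sum_\ell\eta_\ell\le\epsilon$. As in (3), $P(\mathbf 1_\ell)h_\ell\le P$. Hence $P\le\tilde P\le(1+\epsilon)P$.

Let $L$ be a second symmetric norm, defined on vectors of every length. The algorithm maintains two possibly overlapping sets $S_1,S_2$, of sizes $k_1=\lceil\epsilon k\rceil$ and $k_2=k-k_1\ge k/3$, together with
$$G(\beta)=\tilde P(z_{S_1}(\beta))+L(z_{S_2}(\beta)).$$
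An *exchange* replaces an element of one of the two sets by an element outside that set.

**Algorithm 1** (input: $\epsilon,P,L$)

1. Compute by [4] a set $S_0$ of $m$ experiments whose absolute determinant is at least $e^{-m/2}$ times the maximum. Start from any $S_1$ and any $S_2\supseteq S_0$.
2. Put $\zeta=\epsilon/k$. Estimate $V(G)$, and its value after each possible exchange, to relative error $\zeta/10$.
3. If some exchange has estimated volume ratio at most $1-\zeta/2$, perform it and return to step 2.
4. Output any set $S\supseteq S_1\cup S_2$ of size $k$.

Each accepted exchange multiplies $V(G)$ by at most $1-\zeta/4$. At termination,
$$\text{every exchange leaves volume at least }(1-\zeta)V(G).\tag{5}$$

In both of our applications, $G$ is within a factor $\mathrm{poly}(k/\epsilon)$ of $|z_{S_1\cup S_2}|_2$. By the Cauchy–Binet formula, $\det\sum_{i\in S_1\cup S_2}a_ia_i^\top$ never exceeds $(ek)^m$ times its initial value. There are therefore $O(m\zeta^{-1}\log(k/\epsilon))$ exchanges. Exchanges after which the vectors fail to span $\mathbb R^m$ have infinite volume and are skipped.

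From now on, $S_1,S_2,G$ refer to the final state.

### 3.2. Volume Inequalities

The first lemma replaces the fact that leverage scores sum to $m$.

**Lemma 1.** *Let $N$ be a norm on $\mathbb R^r$, and let $u_1,\dots,u_r$ span $\mathbb R^m$. For $s\in\mathbb R^r$, put*
$$D(s)=1/\operatorname{vol}\{\beta:N(s_1u_1^\top\beta,\dots,s_ru_r^\top\beta)\le1\}.$$
*Then $\sum_{i=1}^r\big(D(\mathbf 1)-D(\mathbf 1-e_i)\big)\le mD(\mathbf 1)$.*

*Proof.* Busemann's theorem [16] states that $v\mapsto|v|_2/\operatorname{vol}_m(B\cap v^\perp)$ is a norm for every origin-symmetric convex body $B\subset\mathbb R^{m+1}$. Apply it to
$$B=\{(\beta,y):|\beta|_2\le R,\ N(y,s_2u_2^\top\beta,\dots,s_ru_r^\top\beta)\le1\},\qquad v=(-s_1u_1,1).$$
The section $B\cap v^\perp$ is the graph of $y=s_1u_1^\top\beta$. Its volume is $|v|_2$ times that of its projection to $\mathbb R^m$. Letting $R\to\infty$ shows that $D$ is convex in $s_1$, and likewise in each other coordinate.

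By approximation we may assume that $N$ is smooth away from the origin, so that $D$ is smooth near $\mathbf 1$. Convexity gives $D(\mathbf 1)-D(\mathbf 1-e_i)\le\partial_iD(\mathbf 1)$. Since $D$ is homogeneous of degree $m$, these derivatives sum to $mD(\mathbf 1)$. ∎

**Corollary 1.** *Let $s\in\{1,2\}$, and let $G'$ be obtained from $G$ by adding an experiment $i\notin S_s$ to $S_s$. Then $1-V(G')/V(G)\le2m/k_s$.*

*Proof.* Apply Lemma 1 to the norm $N(z,z')=\tilde P(z)+L(z')$ and the experiments of $G'$. All terms in the sum are nonnegative. So deleting a suitable element of $S_s\cup\{i\}$ gives $G''$ with $V(G')\ge(1-m/k_s)V(G'')$. By (5), $V(G'')\ge(1-\zeta)V(G)$. ∎

The next lemma collects standard consequences of log-concavity.

**Lemma 2.** *Let $X$ be a symmetric log-concave random variable, and let $\mu=\mathbb E|X|$.*

(i) *$\mathbb P(|X|>\lambda u)\le\mathbb P(|X|>u)^\lambda$ for all $u>0$ and $\lambda\ge1$.*

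(ii) *$\mathbb EX^2\le C\mu^2$ and $\mathbb E(1-e^{-|X|})\ge c\min\{1,\mu\}$. If $\mu\le c$, then $\mathbb E(e^{|X|}-1-|X|)\le C\mu^2$.*

*Proof.* See Appendix A.1. ∎

The last lemma allows us to subtract a correction of small entropy when comparing two designs.

**Lemma 3.** *Let $U$ be uniform on $\{G\le1\}$, and let $q=q(U)\in\mathbb R^{S^*}$ take finitely many values. If $N$ is a norm with $\mathbb EN(z_{S^*}(U)-q)\le\rho$, then*
$$V(G)\le e\sqrt m\;e^{H(q)}\rho^m\,V(N\circ z_{S^*}).$$

*Proof.* Put $s=m/\rho$. By Prékopa's theorem [19], the function $y\mapsto\int e^{-sN(z_{S^*}(\beta)-y)}\,d\beta$ is log-concave. It is also even, so it is largest at $y=0$, where it equals $s^{-m}m!\,V(N\circ z_{S^*})$.

Restricting the integral to the event $q=y$ and using Jensen's inequality gives
$$\mathbb P(q=y)\,V(G)\,\exp\big(-s\,\mathbb E[N(z_{S^*}(U)-q)\mid q=y]\big)\le s^{-m}m!\,V(N\circ z_{S^*}).$$
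Take logarithms, average over $y$, and use $m!\le e\sqrt m\,(m/e)^m$. ∎

We keep the notation $U$, and we let $W$ be a random vector with density proportional to $e^{-G}$. For every norm $G'$ and every seminorm $F$, polar coordinates give
$$\frac{V(G')}{V(G)}=\mathbb E\Big(\frac{G(U)}{G'(U)}\Big)^m=\mathbb E\,e^{-(G'-G)(W)},\qquad \mathbb EF(W)=(m+1)\,\mathbb EF(U),\qquad\mathbb EG(W)=m.\tag{6}$$

### 3.3. Analysis of the Exchange Algorithm

The following proposition says that, in the head norm, the small set $S_1$ does almost as well as all of $S^*$.

**Proposition 1.** *There is a finitely valued $q=q(U)\in\mathbb R^{S^*}$ with $|a_i^\top U-q_i|\le|a_i^\top U|$ for all $i\in S^*$, such that*
$$H(q)\le C\epsilon m,\qquad \mathbb EP(z_{S^*}(U)-q)\le\mathbb EP(z_{S_1}(U))+8\epsilon.$$

*Proof.* Write $z=z_{S_1}(U)$, $X_i=a_i^\top U$ and $I=S^*\setminus S_1$.

(i) *Tail bounds at one level.* Fix a level $\ell$, and abbreviate
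$$\eta=\eta_\ell,\qquad t=k/\ell,\qquad r=\ell/\epsilon,\qquad u=1/P(\mathbf 1_\ell),\qquad h=h_\ell(z).$$
Since $P(z)\le G(U)\le1$, we have $h\le u$.

Adding $i\in I$ to $S_1$ increases $\operatorname{top}_r(z)$ by $(|X_i|-z_r^\downarrow)_+\ge(|X_i|-h)_+$. On the event $|X_i|>h+\eta u$, it therefore increases $G(U)$ by at least $\eta^2/r$. Because $\eta^2m/r\le1$, on this event
$$1-\big(G(U)/G'(U)\big)^m\ge1-(1+\eta^2/r)^{-m}\ge\frac{\eta^2m}{2r}.$$
Corollary 1 and (6) now give
$$\mathbb P(|X_i|>h+\eta u)\le\frac{4r}{\eta^2k_1}\le\frac{4}{\eta^2\epsilon^2t}\le\frac1{\eta^5t}.\tag{7}$$

Let $v_0$ be the least number with $\mathbb P(h\le v_0)\ge\eta$. Let $\bar h$ be $\max\{h,v_0\}$ rounded up to a multiple of $\eta u$, and put
$$\tau_\ell=(1+\epsilon)(\bar h+\eta u).$$
Then $\bar h$ takes at most $2/\eta$ values, and $\tau_\ell\le3u$. Since $\mathbb P(h<v_0)\le\eta$, we also have $\mathbb E(\bar h-h)\le2\eta u$.

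Fix a value $v$ of $\bar h$. The event $h\le v$ has probability at least $\eta$. Conditioned on it, $U$ is uniform on a symmetric convex body, so $X_i$ is symmetric and log-concave. By (7), the conditional probability that $|X_i|>v+\eta u$ is at most $1/(\eta^6t)$. By (4),
$$\big(1/(\eta^6t)\big)^{1+\epsilon}\le\xi:=\eta^4/t.$$
Since $\bar h=v$ implies $h\le v$, Lemma 2(i) yields
$$\mathbb P(\bar h=v,\ |X_i|>\lambda\tau_\ell)\le\xi^\lambda\qquad(\lambda\ge1).\tag{8}$$

Summing over $v$ and integrating over $\lambda$ gives $\mathbb E(|X_i|-\tau_\ell)_+\le6u\eta^3/t$. Consequently the nonnegative variable
$$R_\ell=\tau_\ell-(1+\epsilon)h+\frac2\ell\sum_{i\in I}(|X_i|-\tau_\ell)_+$$
satisfies
$$\mathbb ER_\ell\le5\eta u+12\eta^3u\le6\eta_\ell/P(\mathbf 1_\ell).\tag{9}$$

(ii) *The correction.* We use the level $\ell=m$. For $i\in I$, let $q_i$ be the multiple of $2\tau_m$ nearest to $X_i$, with ties broken toward zero. Put $q_i=0$ for the other $i\in S^*$. For $i\in I$, the residual $y_i=X_i-q_i$ satisfies $|y_i|\le\min\{|X_i|,\tau_m\}$.

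By (8), for each $v$ and each integer $s\ne0$, the event $\{\bar h=v,\ q_i=2s\tau_m\}$ has probability at most $\xi^{|s|}$. The value zero contributes at most $\mathbb P(q_i\neq0)$ to $H(q_i)$. Since $\ln(1/\xi)\le5/\eta$,
$$H(q_i)\le\frac4\eta\sum_{s\ge1}\xi^s\big(1+s\ln(1/\xi)\big)\le\frac{C\eta^2}t\le\frac{C\epsilon m}k.$$
Subadditivity of entropy gives $H(q)\le C\epsilon m$.

(iii) *Comparison of top sums.* Let $j\le k/T$, and let $\ell$ be the least level with $\ell\ge j$. We use the abbreviations of step (i) for this level.

Each entry $y_i$ that enters the top $j$ of $(z,y)$ adds at most
$$(|y_i|-z_j^\downarrow)_+\le(|y_i|-\tau_\ell)_++(\tau_\ell-h)+(h-z_j^\downarrow)_+$$
to $\operatorname{top}_j(z)$, and at most $j$ entries enter.

From $rh\le\operatorname{top}_j(z)+rz_j^\downarrow$ and $j\le\epsilon r$, we get $j(h-z_j^\downarrow)_+\le\epsilon\operatorname{top}_j(z)$. Also $jh\le\operatorname{top}_j(z)$. If $\ell=m$, the terms $(|y_i|-\tau_\ell)_+$ vanish. Otherwise $2j/\ell\ge1$. In both cases,
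$$\operatorname{top}_j(z,y)\le(1+2\epsilon)\operatorname{top}_j(z)+jR_\ell.$$

Every $\alpha$ in Definition 1 satisfies $\sum_{j\le\ell}j\alpha_j\le P(\mathbf 1_\ell)$. Moreover, $z_{S^*}(U)-q$ is a subvector of $(z,y)$. Hence
$$P(z_{S^*}(U)-q)\le(1+2\epsilon)P(z)+\sum_\ell P(\mathbf 1_\ell)R_\ell.$$
The claim follows from (9) and $P(z)\le1$. ∎

We can now prove the first approximation result.

**Theorem 1.** *There is an absolute constant $c>0$ such that problem (1) has a randomized polynomial-time $c$-approximation for every symmetric norm and all $m\le k\le n$.*

*Proof.* Take $\epsilon=1/2$, so that $T$ is an absolute constant.

Suppose first that $k<Tm$. Repeated use of Lemma 1 gives a set $S'\subseteq S^*$ of size $m$ with $\operatorname{vol}K(S')\le\binom km\operatorname{vol}K(S^*)$. On sets of size $m$, the volume is inversely proportional to the absolute determinant. Therefore every $S\supseteq S_0$ satisfies $f(S)\ge e^{-1/2}(eT)^{-1}w^*$.

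Now suppose that $k\ge Tm$. Let $P(z)$ be the norm of the $\lfloor k/T\rfloor$ largest absolute entries of $z$. This is a head norm by (2). Let $L(z)=b|z|_1$, and run Algorithm 1. The remaining entries of $z$ are at most $T|z|_1/k$ in absolute value, so $\|z\|\le P(z)+TL(z)$ on $\mathbb R^k$.

For $i\notin S_2$, Corollary 1 and (6) give $\mathbb E(1-e^{-b|a_i^\top W|})\le6m/k$. Since $T$ is large, Lemma 2(ii) and (6) imply $b\,\mathbb E|a_i^\top U|\le C/k$. Thus $\mathbb EL(z_{S^*}(U))\le C$.

With $q$ from Proposition 1, we obtain $\mathbb E\|z_{S^*}(U)-q\|\le C$ and $H(q)\le Cm$. Lemma 3 gives $V(G)\le C^m\operatorname{vol}K(S^*)$. Finally, (3) gives $G\le3\|z_S\|$, so $\operatorname{vol}K(S)\le3^mV(G)$. ∎

## 4. Improving the Approximation Ratio for Large Budgets

Proposition 1 already loses only $O(\epsilon)$. It remains to treat the ranks above $k/T$ with the same accuracy. We first show that their coefficients in (2) can be guessed, and then analyze exchanges for fixed coefficients. In this section we assume $k\ge(T/\epsilon)^3m$.

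### 4.1. Guessing the Coefficients of Large Ranks

Put $r_0=\lceil k/(3T)\rceil$ and $r_p=\lceil(1+\epsilon)r_{p-1}\rceil$. Let $J$ be the last index with $r_J<k$. Then
$$r_1\le k/T,\qquad r_p\le(1+2\epsilon)r_{p-1},\qquad J=O(\epsilon^{-2}\log(2/\epsilon)).$$
For $p\in[J]$ and $\alpha\in\mathcal A$, define
$$L_p=\frac{b_{r_p+1}}{r_p-r_{p-1}}\sum_{j=r_{p-1}+1}^{r_p}\operatorname{top}_j,\qquad \pi_p(\alpha)=\frac1{b_{r_p+1}}\sum_{j=r_p+1}^{\min\{r_{p+1},k\}}\alpha_j.$$
The set $\Theta=\pi(\mathcal A)$ is compact, convex and down-closed. By (3), it contains the coordinate vectors of $\mathbb R^J$. Evaluating (2) at $\mathbf 1_{r_p+1}$ shows that $\Theta\subseteq[0,1]^J$.

For $\theta\in\Theta$, put
$$P_\theta(z)=\max\Big\{\sum_{j\le r_1}\alpha_j\operatorname{top}_j(z):\alpha\in\mathcal A,\ \pi(\alpha)=\theta\Big\},\qquad N_\theta=P_\theta+\sum_p\theta_pL_p.$$
The value $P_\theta(z)$ is concave and nonincreasing in $\theta$. Since $\operatorname{top}_j$ is nondecreasing in $j$ and $\operatorname{top}_j/j$ is nonincreasing,
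$$\max_{\theta\in\Theta}N_\theta\le\|\cdot\|\le(1+2\epsilon)^2\max_{\theta\in\Theta}N_\theta.\tag{10}$$
Let $\Theta'$ consist of the points of $(1-\epsilon/2)\Theta$ whose coordinates are multiples of $\epsilon^2/(2J)$.

**Lemma 4.** *If $m\ge\epsilon^{-4}$, then some $\theta\in\Theta'$ satisfies $V(N_\theta\circ z_{S^*})\le e^{C\epsilon m}\operatorname{vol}K(S^*)$.*

*Proof.* Write $G_\theta=N_\theta\circ z_{S^*}$. The function
$$g(\beta,v)=\max_{\theta\in\Theta}\big(G_\theta(\beta)+\theta^\top v\big)$$
is jointly convex. By Prékopa's theorem, $\Psi(v)=-\ln\int e^{-g(\beta,v)}d\beta$ is convex on $\mathbb R^J$. Let $\bar\theta$ be a subgradient of $\Psi$ at $0$. For all $v$,
$$\bar\theta^\top v\le\Psi(v)-\Psi(0)\le\max_{\theta\in\Theta}\theta^\top v.$$
Hence $\bar\theta\in\Theta$. The first of these inequalities and (10) give
$$\int e^{-g(\beta,v)+\bar\theta^\top v}\,d\beta\le m!\,(1+2\epsilon)^{2m}\operatorname{vol}K(S^*).\tag{11}$$

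Put $\theta^\circ=\mathbf 1_J/(2J)$ and $\hat\theta=(1-\epsilon)\bar\theta+\epsilon\theta^\circ$. Since $[0,1/J]^J\subseteq\Theta$, the point $\hat\theta$ lies in $(1-\epsilon/2)\Theta$, and $\Theta$ contains the cube of half-width $\epsilon/(2J)$ around it.

Take any $\beta$ with $G_{\hat\theta}(\beta)\le m$. Let $-v$ be a supergradient of $\theta\mapsto G_\theta(\beta)$ at $\hat\theta$. Then $g(\beta,v)=G_{\hat\theta}(\beta)+\hat\theta^\top v$, and $(\theta-\hat\theta)^\top v\le m$ for all $\theta\in\Theta$. It follows that $|v|_1\le2Jm/\epsilon$ and
$$g(\beta,v)-\bar\theta^\top v=G_{\hat\theta}(\beta)+\frac\epsilon{1-\epsilon}(\theta^\circ-\hat\theta)^\top v\le(1+2\epsilon)m.$$

The left side is $1$-Lipschitz in $v$ for the $\ell_1$ norm. The ball $|v|_1\le2Jm/\epsilon$ has an $\epsilon m$-net of size at most $(5J/\epsilon^2)^J\le e^{C\epsilon m}$. For each such $\beta$, the integrand of (11) is therefore at least $e^{-(1+3\epsilon)m}$ at some net point. Summing (11) over the net gives
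$$m^m\,V(G_{\hat\theta})\,e^{-(1+3\epsilon)m}\le e^{C\epsilon m}\,m!\operatorname{vol}K(S^*).$$
By Stirling's formula, $V(G_{\hat\theta})\le e^{C\epsilon m}\operatorname{vol}K(S^*)$.

Finally, round $\hat\theta$ down to a point $\theta\in\Theta'$. Then $(1-\epsilon)\hat\theta\le\theta\le\hat\theta$, so $N_\theta\ge(1-\epsilon)N_{\hat\theta}$. ∎

**Algorithm 2**

1. For each $\theta\in\Theta'$, run Algorithm 1 with $P=P_\theta$ and $L(z)=\sum_p\theta_pL_p(z)+\epsilon b|z|_1$.
2. Estimate the volumes of the resulting designs to relative error $\epsilon$, and output the best design.

The number of runs is bounded in terms of $\epsilon$ alone. The margin $1-\epsilon/2$ makes approximate membership tests for $\Theta'$ sufficient. It also gives $P_\theta(z)\ge(\epsilon/2)|z|_\infty$, so the running-time bound of Section 3.1 applies.

### 4.2. Analysis of Algorithm 2

**Proposition 2.** *In each run, $\mathbb EL(z_{S^*}(U))\le\mathbb EL(z_{S_2}(U))+C\epsilon$.*

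*Proof.* Write $\sum_p\theta_pL_p=\sum_{j>r_0}\alpha_j\operatorname{top}_j$. This function is at most $\|\cdot\|$, so evaluating it at $\mathbf 1_k$ gives $\sum_j\alpha_j\le3Tb$. The coefficients are constant on blocks of length at least $\epsilon r_0$, so $\alpha_j\le9T^2b/(\epsilon k)$.

Put $z=z_{S_2}(W)$ and $X_i=a_i^\top W$, and define
$$\phi_i^+=\epsilon b|X_i|+\sum_j\alpha_j(|X_i|-z_j^\downarrow)_+,\qquad \phi_i^-=\epsilon b|X_i|+\sum_j\alpha_j(|X_i|-z_{j+1}^\downarrow)_+.$$
Adding $i\notin S_2$ raises $L(z)$ by $\phi_i^+$. Deleting $i\in S_2$ lowers it by $\phi_i^-$. Both quantities lie between $\epsilon b|X_i|$ and $4Tb|X_i|$. By telescoping,
$$\phi_i^--\phi_i^+\le\frac{9T^2b}{\epsilon k}\,z_{r_0}^\downarrow\le\frac{9T^2b}{\epsilon k}\cdot\frac{|z|_1}{r_0}\le\frac{27T^3}{\epsilon^2k^2}\,G(W).$$
Thus $\mathbb E(\phi_i^--\phi_i^+)\le C\epsilon m/k$.

Every vector $z'$ satisfies $\operatorname{top}_j(z')\le jz_{j+1}^\downarrow+\sum_i(|z_i'|-z_{j+1}^\downarrow)_+$, with equality at $z'=z$. Hence
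$$L(z_{S^*}(W))\le L(z)+\sum_{i\in S^*\setminus S_2}\phi_i^--\sum_{i\in S_2\setminus S^*}\phi_i^-.\tag{12}$$
Let $\gamma=\max_{i\notin S_2}\mathbb E(1-e^{-\phi_i^+})$, attained at $i'$. By Corollary 1, $\gamma\le6m/k$.

*Experiments $i\notin S_2$.* Lemma 2(ii) gives $\epsilon b\,\mathbb E|X_i|\le Cm/k$. It then gives
$$\mathbb E\phi_i^+\le\gamma+\tfrac12\mathbb E(\phi_i^+)^2\le\gamma+C\Big(\frac{Tm}{\epsilon k}\Big)^2.$$
Therefore $\mathbb E\phi_i^-\le\gamma+C\epsilon m/k$.

*Experiments $i\in S_2$.* We claim that $\mathbb E\phi_i^-\ge\gamma-C\epsilon m/k$. This is immediate if $\epsilon b\,\mathbb E|X_i|\ge6m/k$.

Otherwise, consider exchanging $i$ for $i'$. Deleting $i$ can only lower the order statistics, so the exchange changes $G(W)$ by at least $\phi_{i'}^+-\phi_i^-$. We use the inequality $e^{x-y}\le e^x-1+e^{-y}$, valid for $x,y\ge0$. Together with (5), (6) and Lemma 2(ii), it gives
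$$1-\zeta\le\mathbb Ee^{\phi_i^--\phi_{i'}^+}\le\mathbb E(e^{\phi_i^-}-1)+1-\gamma\le\mathbb E\phi_i^-+C\Big(\frac{Tm}{\epsilon k}\Big)^2+1-\gamma.$$
This proves the claim.

The first sum in (12) has $k_1$ more terms than the second. The expected difference of the two sums is therefore at most $k_1\gamma+C\epsilon m\le C\epsilon m$. The proposition follows from (6). ∎

Small dimensions require a separate argument.

**Proposition 3.** *For fixed $m$ and $\epsilon$, problem (1) has a polynomial-time $(1-C\epsilon)$-approximation for every symmetric norm and every $k$.*

*Proof.* See Appendix A.2. ∎

**Theorem 2.** *There is an absolute constant $C$ with the following property. For each fixed $\epsilon\in(0,1)$, problem (1) has a randomized polynomial-time $(1-\epsilon)$-approximation for every symmetric norm whenever $k\ge(2/\epsilon)^{C/\epsilon}m$.*

*Proof.* After rescaling $\epsilon$, it suffices to obtain the ratio $1-C\epsilon$ under the assumptions of this section. By Proposition 3, we may assume $m\ge\epsilon^{-4}$.

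Consider the run of Algorithm 2 with the vector $\theta$ from Lemma 4, and let $N=P+L\ge N_\theta$. Take $q$ from Proposition 1. Subtracting $q$ increases no absolute entry, so Propositions 1 and 2 give
$$\mathbb EN(z_{S^*}(U)-q)\le\mathbb EG(U)+C\epsilon\le1+C\epsilon.$$
By Lemmas 3 and 4,
$$V(G)\le e^{C\epsilon m}\,V(N_\theta\circ z_{S^*})\le e^{C\epsilon m}\operatorname{vol}K(S^*).$$
By (3) and (10), the design $S$ from this run satisfies $G\le(1+2\epsilon)\|z_S\|$. Hence $\operatorname{vol}K(S)\le e^{C\epsilon m}\operatorname{vol}K(S^*)$. ∎

## 5. Hardness for the Design Problem with Bounded Errors

We now take $\|\cdot\|=|\cdot|_\infty$. Our instances consist of a cube and many slabs, each of which cuts a small piece from the cube. Two pieces overlap appreciably only if the slabs are adjacent in a given graph.

Let the coordinates of $\beta$ be independent and uniform on $[-1,1]$. Their log-moment generating function is $\Lambda(x)=\ln(\sinh x/x)$. Fix a large integer $d$ and put $R=\lceil d\Lambda'(1)\rceil$. For a set $I$ of $d$ coordinates, let $E_I$ be the event $|\sum_{i\in I}\beta_i|>R$, and let $\delta$ be its probability. For two such sets at *distance* $r=|I\setminus I'|$, put $\omega(r)=\mathbb P(E_I\cap E_{I'})/\delta$.

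**Lemma 5.** *For all large $d$, the following hold.*

(i) *$\delta=e^{-\Theta(d)}$, and $\omega$ is nonincreasing.*

(ii) *If $|I\cap I'|\le4$, then $\mathbb P(E_I\cap E_{I'})\le Cd\delta^2$.*

(iii) *Some integer $s\in[\ln d,C\ln d]$ satisfies $\omega(s)\ge d^{-C}$ and $\omega(\lceil3s/2\rceil)\le d^{-3}\omega(s)$.*

*Proof.* See Appendix A.3. ∎

We also need two known bounds. Consider events determined by sets of independent variables, and call two events *neighbors* if their sets meet. Let $\mu$ be the sum of their probabilities, and let $\Delta$ be the sum of $\mathbb P(A\cap B)$ over neighboring pairs. Let $\sigma$ bound the sum of the probabilities of any one event and its neighbors. If $\sigma$ is sufficiently small, then
$$e^{-(1+C\sigma)\mu}\le\mathbb P(\text{no event occurs})\le e^{-\mu+\Delta e^{2\sigma}}.\tag{13}$$
The upper bound is Janson's form of Suen's inequality [20]. The lower bound is the Lovász local lemma [21] with weights $(1+4\sigma)\mathbb P(A)$.

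**Theorem 3.** *There is an absolute constant $c>0$ such that, for every sufficiently small fixed $\epsilon$, it is NP-hard to find a $(1-\epsilon)$-approximation to (1) for the $\ell_\infty$ norm on instances with $k\ge\exp(\epsilon^{-c})\,m$. This holds with or without repetitions.*

*Proof.* Given a cubic graph $\Gamma$ on $v$ vertices and an integer $\kappa\le v$, it is NP-hard to distinguish independence number at least $\kappa$ from independence number at most $\kappa-\gamma v$, for some absolute $\gamma>0$ [22]. Fix a large $d$, take $s$ from Lemma 5, and put
$$\omega_0=\omega(s),\qquad M=\lfloor\omega_0/(d^5\delta)\rfloor=e^{\Theta(d)}.$$
We may assume that $v$ is large in terms of $d$.

(i) *Construction.* Choose a prime $p\in[v/M,4v/M]$. Index the $m=dp$ coordinates by $[d]\times\mathbb F_p$. Assign to the vertices of $\Gamma$ distinct lines $\{(j,xj+y):j\in[d]\}$, with $x\in[M]$ and $y\in\mathbb F_p$. Two lines share at most one coordinate, and each coordinate lies on at most $M$ lines.

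Let $g$ be the least odd integer with $g\ge d/s$. Partition the rows $[d]$ into $g$ groups of size $s-1$ or $s$. Replace every edge of $\Gamma$ by a path with $g$ edges, obtaining a graph $\Gamma'$. Subdividing an edge twice raises the independence number by exactly one. The target therefore becomes $\kappa'=\kappa+3v(g-1)/4$, with the same gap $\gamma v$.

Each vertex of $\Gamma'$ receives a set containing one coordinate from each row. Original vertices receive their lines. Along a path, we pass from the line of one endpoint to the line of the other by switching one group of rows per step. The *owner* of a row is the original vertex whose line supplies it.

We require the three groups switched next to each original vertex to be different. To arrange this, assign groups greedily to the ends of the paths. Each end must avoid only three others: two at the same vertex and the opposite end of its own path.

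The experiments are the $m$ coordinate vectors and, for each vertex of $\Gamma'$ with set $I$, the vector $R^{-1}\sum_{i\in I}e_i$. The budget is $k=m+\kappa'$. Since $\kappa'\ge v$, we have $k/m\ge M/(4d)=e^{\Theta(d)}$. Also $k\le|V(\Gamma')|\le Cdv$.

(ii) *Overlaps.* Adjacent vertices have distance at most $s$.

Distinct nonadjacent vertices have different owners on at least two groups. This is clear on a common path and on disjoint paths. On two paths with a common endpoint, it follows from the choice of the first groups. Among the rows with different owners, at most four coordinates coincide. So the distance is at least $2s-6\ge\lceil3s/2\rceil$.

A vertex shares an owner with at most $Cd$ vertices, and shares a coordinate with at most $Cd^2M$ vertices. Vertices with no common owner share at most four coordinates. Thus we may take $\sigma=Cd^2M\delta\le C\omega_0/d^3$ in (13). For an independent set of $\Gamma'$, Lemma 5 gives
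$$\Delta\le Cdv\,\big(d\cdot d^{-3}\omega_0\delta+d^2M\cdot d\delta^2\big)\le Cv\omega_0\delta/d.$$

(iii) *Completeness.* Suppose $\Gamma'$ has an independent set of size $\kappa'$. Choose it together with the coordinate experiments. By (13),
$$\ln\big(2^{-m}\operatorname{vol}K(S^*)\big)\le-\kappa'\delta+Cv\omega_0\delta/d.\tag{14}$$

(iv) *Soundness.* Take any design $S$, and discard repetitions. Add all coordinate experiments, and add vertices of $\Gamma'$ until exactly $k$ of them are present. This cannot increase the volume. Compute a maximal matching on these $k$ vertices.

Suppose the matching has at least $\gamma v/2$ edges. Replace the two events on each matched edge by their union, which has probability at most $(2-\omega_0)\delta$. This changes $\sigma$ by at most a constant factor. By (13),
$$\ln\big(2^{-m}\operatorname{vol}K(S)\big)\ge-(\kappa'+m)\delta+\gamma v\omega_0\delta/2-Cv\omega_0\delta/d^2.\tag{15}$$
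Recall that $m\le4dv/M$. For large $d$, the right side of (15) therefore exceeds that of (14) by at least
$$\gamma v\omega_0\delta/4\ge cm\,\omega_0^2/d^6\ge m\,d^{-C_1},$$
where $C_1$ is absolute.

Now let $\epsilon\le d^{-C_1}/2$, and suppose that an independent set of size $\kappa'$ exists. The matching computed from a $(1-\epsilon)$-approximate design must then have fewer than $\gamma v/2$ edges. The unmatched vertices form an independent set of size greater than $\kappa'-\gamma v$, which distinguishes the two cases. Taking $d=\lfloor(2\epsilon)^{-1/C_1}\rfloor$ completes the proof. ∎

## 6. Closing Remarks and Conclusion

**Closing Remarks.** We have not optimized the constants, which are large. For the Euclidean norm, the algorithms of [1, 6] remain preferable. Randomness enters our algorithms only through volume estimation.

**Conclusion.** Constant-factor approximation and asymptotic optimality for minimum-volume design do not depend on the determinant: both hold for every symmetric error norm. The budget needed for the ratio $1-\epsilon$ stays linear in $m$. In the worst case over norms, and unless $\mathrm{NP}=\mathrm{RP}$, it lies between $m\exp(\epsilon^{-c})$ and $m\exp(O(\epsilon^{-1}\log(1/\epsilon)))$. The exact power of $1/\epsilon$, the best constant in Theorem 1, and deterministic algorithms remain open.

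## Appendix A. Proofs

### A.1. Proof of Lemma 2

We may assume $\mu>0$. The variable $|X|$ has a log-concave density, so $u\mapsto\ln\mathbb P(|X|>u)$ is concave. It vanishes at zero, which gives (i).

By (i) and Markov's inequality, $\mathbb P(|X|>\lambda e\mu)\le e^{-\lambda}$ for $\lambda\ge1$. Integrating this bound gives both upper bounds in (ii). The Paley–Zygmund inequality then gives $\mathbb P(|X|\ge\mu/2)\ge c$, and hence the lower bound. ∎

### A.2. Proof of Proposition 3

Here $O(\cdot)$ may depend on $m$ and $\epsilon$. Bounded $k$ is handled by enumeration, so assume that $k$ is large.

(i) *A short list of coefficients.* We round coefficients as in [15]. Given $\alpha\in\mathcal A$, move each $\alpha_j$ to the largest rank of the form $\lceil(1+\epsilon)^p\rceil$ not exceeding $j$. Then round each weight $w_i=\sum_{j\ge i}\alpha_j\le1$ down to a power of $1+\epsilon$, or to zero if it is below $\epsilon/k$. Finally, multiply by $1-\epsilon$ to leave a margin for testing membership in $\mathcal A$.

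The resulting weight sequences are monotone, with $O(\log k)$ possible breakpoints and $O(\log k)$ possible values. We can therefore list $k^{O(1)}$ vectors of $\mathcal A$, each with $O(\log k)$ nonzero entries, that attain (2) up to a factor $1-C\epsilon$.

(ii) *Guessing the optimal body.* The polar body $Q$ of $K(S^*)$ has support function $\|z_{S^*}(\cdot)\|$. Guess $m$ vectors of $S^*$ with the largest absolute determinant, and use them as the basis. Then $Q$ contains the unit $\ell_1$ ball. By Cramer's rule, $Q\subseteq[-k,k]^m$.

Let $\{\beta_s\}$ be an $\epsilon$-net of the boundary of $K(S^*)$, in the norm of $K(S^*)$, with at most $(3/\epsilon)^m$ points. For each $s$ there are a listed vector $\alpha^s$ and a point $y_s\in Q$ with $y_s^\top\beta_s\ge1-C\epsilon$ of the form
$$y_s=\sum_j\alpha_j^s\sum_i\lambda_i^{s,j}a_i,\qquad|\lambda_i^{s,j}|\le x_i,\qquad\sum_i|\lambda_i^{s,j}|\le j.\tag{16}$$
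Here $x$ is the indicator vector of $S^*$, and $j$ ranges over the support of $\alpha^s$.

If $|y_s'-y_s|_\infty\le2\epsilon/m$ for all $s$, then $y'_s-y_s\in2\epsilon Q$. The net property then gives
$$\max_s\,(y'_s)^\top\beta\ge(1-C\epsilon)\|z_{S^*}(\beta)\|\qquad\text{for all }\beta.\tag{17}$$
Guess all the $\alpha^s$, and guess grid points $\hat y_s$ with $|\hat y_s-y_s|_\infty\le\epsilon/m$. There are polynomially many guesses.

(iii) *Rounding.* By linear programming, find $x\in[0,1]^n$ with $\sum_ix_i\le k$, together with points $y_s'$ of the form (16) satisfying $|y_s'-\hat y_s|_\infty\le\epsilon/m$. This program is feasible for the correct guess.

Restrict to the support of $x$, and fix the ratios $\lambda_i^{s,j}/x_i$. Apart from $0\le x\le1$, only $O(\log k)$ linear constraints on $x$ remain. A vertex of this system has $O(\log k)$ fractional coordinates, so its support $S'$ has size at most $k+O(\log k)$. By (16) and (17), $\|z_{S'}\|\ge(1-C\epsilon)\|z_{S^*}\|$.

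If $|S'|<k$, pad $S'$ arbitrarily. Otherwise, delete the excess experiments one at a time, choosing each deletion by estimated volume. By Lemma 1, the reciprocal volume is multiplied by at least $(1-2m/k)^{O(\log k)}\ge1-\epsilon$. The best design over all guesses has the required ratio. ∎

### A.3. Proof of Lemma 5

Put $\rho=e^{d\Lambda(1)-R}$. Strict convexity of $\Lambda$ gives $\rho=e^{-\Theta(d)}$, and Chernoff's bound gives $\delta\le2\rho$.

Let $Y$ be a sum of $d-r$ coordinates, where $0\le r\le\sqrt d$. Tilt each coordinate by the factor $e^{\beta_i-\Lambda(1)}$. Then $Y$ has mean $R-O(\sqrt d)$ and variance $\Theta(d)$. By the Berry–Esseen theorem, for a sufficiently large $C$ it lies in $(R,R+C]$ with tilted probability at least $c/\sqrt d$. Undoing the tilt gives
$$\mathbb P(Y>R)\ge c\rho e^{-r}/\sqrt d.$$
The case $r=0$ gives $\delta\ge c\rho/\sqrt d$. Next, take $Y$ to be the sum over $I\cap I'$, and require the two unshared sums to be nonnegative. This gives
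$$\omega(r)\ge ce^{-r}/\sqrt d\qquad(r\le\sqrt d).\tag{18}$$

The probability $\mathbb P(E_I\cap E_{I'})$ is the second moment of the conditional probability of $E_I$ given the shared coordinates. It is therefore nondecreasing in their number, which completes (i).

Let $X,X'$ be the sums over $I,I'$. If $|I\cap I'|\le4$, Markov's inequality for $e^{\pm X\pm X'}$ gives $\mathbb P(E_I\cap E_{I'})\le C\rho^2\le Cd\delta^2$. This is (ii).

Markov's inequality for $e^{(\pm X\pm X')/2}$ gives
$$\omega(r)\le\frac{4\rho}\delta\,e^{-r(\Lambda(1)-2\Lambda(1/2))}\le C\sqrt d\,e^{-cr}.\tag{19}$$
Put $s_0=\lceil\ln d\rceil$ and $s_{i+1}=\lceil3s_i/2\rceil$. Suppose that $\omega(s_{i+1})>d^{-3}\omega(s_i)$ for all $i<i_0$. Then (18) and (19) imply
$$d^{-3i_0-2}\le\omega(s_{i_0})\le d^{\,1-c(3/2)^{i_0}}.$$
This fails for a sufficiently large absolute constant $i_0$. Hence some $s=s_i\le C\ln d$ satisfies $\omega(\lceil3s/2\rceil)\le d^{-3}\omega(s)$, and (18) gives $\omega(s)\ge d^{-C}$. This proves (iii). ∎
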